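\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Aloc}{\mathsf{A}^{\mathrm{loc}}_n}
\newcommand{\Aglob}{\mathsf{A}^{\mathrm{glob}}_n}

\title{On Local Decisions in Database Alignment:\\ The Optimal Expected Number of Correct Pairs\\ up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two databases describe the same $n$ IID subjects in unrelated orders. The two rows of a subject follow an arbitrary known joint law, whose likelihood ratio against independence is $L$. We prove that the posterior match probabilities exceed the pairwise scores $(1+\eps)L/n$ by at most $C\eps^{-11}\E\min\{L,n\}$ in expected total. The constant $C$ depends neither on the law nor on $n$. This yields a single-letter expression, tight up to a universal factor, for the largest expected number of correct pairs in a one-to-one alignment. Tamir's Threshold-and-Clean algorithm attains it with a suitable, possibly randomized, pairwise test. For normalized Gaussian databases with $n\ge3$ rows and $d\ge2$ features, the original algorithm attains it at every correlation $\rho\in(0,1)$. We also show that seeing the whole second database multiplies the probability of re-identifying one of its rows by at most a universal constant. The results concern expected numbers of correct pairs, and not the probability of an error-free output.
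\end{abstract}

\section{Introduction}

There are two basic ways to align a pair of correlated databases. A \emph{local} procedure decides on each pair of rows by looking at those two rows only. A \emph{global} procedure also exploits the fact that the hidden correspondence is one-to-one. It may therefore identify a row by elimination, even if the row resembles many others.

Tamir \cite{Tamir} proposed one procedure of each kind for partial alignment recovery of Gaussian databases. Threshold-and-Clean makes $n^2$ local decisions and erases the conflicting ones, whereas Maximum-Path starts by solving an assignment problem. This raises the question of how many more correct pairs the best global procedure can find.

The question is most delicate when most rows cannot be aligned. The optimal number of correct pairs may then be anywhere between a constant and $o(n)$, and the optimal procedure is defined by ratios of random permanents. We show that, for every joint law and every size, it gains at most a universal constant factor. Our contributions are the following.
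\begin{enumerate}
\item Theorem \ref{T1} compares the posterior match probabilities with the pairwise likelihood ratios. It needs no moment, dimension or spectral assumption.
\item Theorem \ref{T2} determines the optimal expected number of correct pairs of a one-to-one alignment up to a universal factor, and shows that Threshold-and-Clean with a suitable pairwise test attains it. Corollary \ref{C1} treats the Gaussian case.
\item Theorems \ref{T3} and \ref{T4} treat lists of candidate pairs and re-identification of one row. In both problems, local decisions are optimal to first order whenever their expected number of correct pairs is much larger than $\E\min\{L,n\}$.
\end{enumerate}

\subsection{Related Work}

The problem of maximizing the expected number of correct pairs goes back to DeGroot, Feder and Goel \cite{DFG}. Fellegi and Sunter \cite{FS} showed that likelihood-ratio thresholds are optimal among pairwise rules. The one-to-one constraint is exploited for record linkage in \cite{Jaro,Sadinle}.

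Conditions for exact and almost exact alignment appear in \cite{CMK,DCK19,DCK23,KNW,WWXY}. Planted matchings with independent weights are treated in \cite{DWXY}. In the detection problem, the $\chi^2$-information plays a central role \cite{JWX}; our error term is a truncated form of one plus this quantity.

Comparing separable rules with permutation-invariant rules is a classical theme of compound decision theory \cite{HR,GR}, with recent progress in \cite{HNW,LH}. Those works bound additive differences of risks under model or moment assumptions. The closest question to ours is that of Carey et al.\ \cite{Carey}, described in Section \ref{SecPrior}.

\subsection{Outline}

Section 2 fixes notation and Section 3 sets up the problem. Section 4 contains the main inequality and its consequences for one-to-one alignment. Section 5 deals with lists and with re-identification, and Section 6 compares the results with earlier ones. Proofs are given in Appendixes A--D.

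\section{Notation Conventions}

Logarithms are natural and $u_+=\max\{u,0\}$. The letter $C$ stands for a universal constant whose value may change from line to line.

Let $P$ be a law on a product $\cX\times\cY$ of standard Borel spaces, and let $Q=P_X\times P_Y$ be the product of its marginals. The likelihood ratio $L:\cX\times\cY\to[0,\infty]$ is the ratio of the densities of $P$ and $Q$ with respect to $P+Q$. We do not assume $P\ll Q$. Define
\begin{equation}
\Omega_n=\E_P\min\{L(X,Y),n\}.
\end{equation}
Since $P\{L\le s\}\le s$ for all $s\ge0$, we have $\frac12\le\Omega_1\le\Omega_2\le\cdots$.

\section{Motivations, Settings, Problem Formulation, and Prior Work}

\subsection{Motivations}

Elimination can be very informative. Suppose that the subjects form large groups and that the group is almost always evident from either row. If one subject produces a row that looks as if it came from another group, the group sizes disclose this event exactly. Long alternating paths of plausible pairs have similar effects even when there are no groups.

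Hence it is not clear that rows which are individually hard to identify stay so when a whole database is released. A bound valid for all laws would let one assess this risk from the law of a single subject.

\subsection{Settings and Problem Formulation}

Let $\sigma$ be a uniform permutation of $\{1,\ldots,n\}$. Given $\sigma$, the pairs $(X_i,Y_{\sigma_i})$ are IID with a known law $P$. One observes $X^n$ and $Y^n$. Write
\[
L_{ij}=L(X_i,Y_j),\qquad \pi_{ij}=\pr\{\sigma_i=j\mid X^n,Y^n\}.
\]

A procedure $\psi$ maps the databases, possibly at random, to a set of index pairs. Let $T(\psi)$ and $F(\psi)$ be its expected numbers of correct and false pairs. The procedure is \emph{one-to-one} if no two output pairs share a row of either database. Our main object is
\[
T_n^*=\sup\{T(\psi):\psi\text{ is one-to-one}\},
\]
with no restriction on computation.

A \emph{local rule} is a measurable function $\varphi:\cX\times\cY\to[0,1]$. It marks each pair $(i,j)$ with probability $\varphi(X_i,Y_j)$, independently given the databases. On average it marks $n\E_P\varphi$ correct pairs and $n(n-1)\E_Q\varphi$ false pairs.

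\subsection{Prior Work}\label{SecPrior}

In the Gaussian model, $X$ and $Y$ are standard Gaussian vectors in $\mathbb{R}^d$, jointly Gaussian with cross-covariance $\rho I_d$. Let $\tilde x=x/\|x\|$. The algorithm of \cite{Tamir} uses the local rule $\IND\{\tilde x^{\mathsf T}\tilde y\ge\theta\}$. Its error probabilities are bounded there in terms of
\[
p(\theta)=P\{\tilde X^{\mathsf T}\tilde Y\ge\theta\},\qquad q(\theta)=Q\{\tilde X^{\mathsf T}\tilde Y\ge\theta\},
\]
and its output size is evaluated by simulation.

Carey et al.\ \cite{Carey} compare an attacker who sees the record of one random user with an attacker who sees the shuffled records of all users. They give an instance in which the second is more accurate by a constant factor. We are not aware of an earlier universal upper bound on such a ratio.

\section{Optimality of Threshold-and-Clean}

\subsection{The Algorithm with a General Local Rule}

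Mark pairs by a local rule $\varphi$, and output those marked pairs that share no row with another marked pair. This is the algorithm of \cite{Tamir} with a general pairwise test, and it makes $n^2$ evaluations of $\varphi$.

Call $\varphi$ \emph{sparse} if
\[
\E\varphi(x,Y)\le\frac1n\ \text{ for all }x,\qquad \E\varphi(X,y)\le\frac1n\ \text{ for all }y,
\]
where $X\sim P_X$ and $Y\sim P_Y$. Define
\begin{equation}
V_n=\sup\{n\E_P\varphi:\varphi\text{ is sparse}\}.
\end{equation}
This linear program involves the law of one subject only. It resembles the meta-converse program of channel coding, see \cite{BF}. For finite alphabets, complementary slackness shows that an optimal rule compares $L(x,y)$ with a threshold of the form $f(x)+g(y)$.

\subsection{Theoretical Guarantees}

The main result is proved in Appendixes A--C.

\begin{theorem}[Posterior match probabilities]\label{T1}
There is a universal constant $C$ such that for every law $P$, every $n\ge1$ and every $\eps\in(0,1]$,
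\begin{equation}\label{main}
\E\sum_{i,j=1}^n\Big(\pi_{ij}-(1+\eps)\frac{L_{ij}}n\Big)_+\le C\eps^{-11}\,\Omega_n .
\end{equation}
\end{theorem}

Its consequences are derived in Appendix D.

\begin{theorem}[Optimal number of correct pairs]\label{T2}
For every law $P$ and every $n\ge3$,
\[
\tfrac19V_n\le T_n^*\le CV_n,\qquad \Omega_n\le V_n\le2\sqrt{n\Omega_n}.
\]
With any sparse rule $\varphi$, Threshold-and-Clean outputs on average at least $\frac19n\E_P\varphi$ correct pairs, for each value of $\sigma$.
\end{theorem}

In particular, along any sequence of laws, $T_n^*=o(n)$ if and only if $L/n\to0$ in $P$-probability.

\begin{corollary}[Gaussian databases]\label{C1}
Let $n\ge3$, $d\ge2$ and $\rho\in(0,1)$, and let $\theta_n$ solve $q(\theta_n)=1/n$.
\begin{enumerate}
\item The algorithm of \cite{Tamir} with threshold $\theta_n$ has $T\ge np(\theta_n)/9$. Every one-to-one procedure based on the normalized databases has $T\le Cnp(\theta_n)$.
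\item With a suitable threshold $\theta(\|x\|,\|y\|)$ depending on the two norms, Threshold-and-Clean has $T\ge T_n^*/C$, where $T_n^*$ refers to the unnormalized databases.
\end{enumerate}
\end{corollary}

\subsection*{Discussion}

The posterior probabilities sum to $n$, while $\Omega_n$ may be bounded. In that case Theorem \ref{T1} controls all but a bounded amount of posterior mass.

Comparing the two databases with independent ones does not directly give this precision. For example, let $X=Y$ be uniform on a fixed number $b\ge2$ of symbols. Then $\Omega_n=b$ for $n\ge b$, but the mutual information between the databases grows like $\frac{b-1}2\log n$. The proof therefore estimates \emph{changes} of this information, in three steps.

First, we show that adding $g\gg\Omega_n$ unmatched rows destroys only $o(g)$ nats. Each new row is passed along a chain of true pairs, and the chain is stopped where its density ceases to decay geometrically.

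Second, a random coloring transfers this estimate from unmatched rows to $g$ added true pairs. A pair that elimination exposes with constant probability would destroy a constant amount of information. So only $O(\Omega_n)$ pairs are of this kind.

Third, a pair may be exposed only rarely, by chance. The posterior odds against a true pair turn out to be superadditive over disjoint groups of other subjects, which makes such exposures exponentially unlikely.

The chains are built from the moves of the Broder and Jerrum--Sinclair Markov chain on matchings \cite{JS}. The derivative formula for information is of the type known for Poisson channels \cite{AW}. Entropy methods for random perfect matchings appear, for example, in \cite{CK}.

\begin{remark}
The order $\Omega_n$ in \eqref{main} cannot be improved in general, even if $1+\eps$ is replaced by a large constant $\gamma$. Fix an integer $m\ge2\gamma$, and let $X=Y$ be uniform on $n/m$ symbols. Then $\Omega_n=n/m$, and $L_{ij}/n=1/m$ on compatible pairs. About $ne^{-m}$ subjects have a symbol of their own, and each contributes at least $1/2$ to the left side. We have not optimized $C$ or the exponent $11$.
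\end{remark}

\begin{remark}
Partial overlap caused by independent sampling is a special case. Let each subject enter the two databases independently, with probabilities $p_1$ and $p_2$, and represent an absent row by a blank symbol. The new likelihood ratio equals $L$ on two present rows and $1$ otherwise. Thus \eqref{main} holds for the present rows, with $1+p_1p_2\Omega_n$ in place of $\Omega_n$.
\end{remark}

\section{Lists of Pairs and Re-identification}

We now allow conflicting pairs in the output. Let $T_{\mathrm{thr}}(F)$ be the largest expected number of correct pairs marked by a local rule that marks at most $F$ false pairs on average. By the Neyman--Pearson lemma, it is attained by a randomized threshold on $L$.

\begin{theorem}[Trade-off between correct and false pairs]\label{T3}
For every law $P$, every $n\ge2$, every $\eps\in(0,1]$ and every procedure with $F(\psi)\le F$,
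\[
T(\psi)\le(1+\eps)T_{\mathrm{thr}}(F)+C\eps^{-11}\Omega_n .
\]
If $F\ge n$, then $T(\psi)\le C\,T_{\mathrm{thr}}(F)$.
\end{theorem}

Next, consider naming the row of $X^n$ that belongs to $Y_1$. Let $\Aloc$ be the optimal success probability given $(X^n,Y_1)$. Let $\Aglob$ be the optimal success probability given $(X^n,Y^n)$.

\begin{theorem}[Re-identification]\label{T4}
For every law $P$ and every $n\ge2$, we have $\Omega_n\le2n\Aloc$ and
\[
1\le\frac{\Aglob}{\Aloc}\le1+C\Big(\frac{\Omega_n}{n\Aloc}\Big)^{1/12}.
\]
In particular, the ratio is bounded by a universal constant.
\end{theorem}

\begin{remark}
In the Gaussian model with fixed $d$ and $\rho\in(0,1)$, the ratio tends to one. Indeed, $\Omega_n\le\E_PL=(1-\rho^2)^{-d}$. On the other hand, $n\Aloc=\E\max_{i\le n}L(X_i,Y)$ with $Y$ independent of $X^n$, and this increases to $(1-\rho^2)^{-d/2}\E e^{\|Y\|^2/2}=\infty$.
\end{remark}

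\begin{remark}\label{Rsparse}
The universal bound on the ratio cannot be smaller than $e/(e-1)$. The following example encodes the unweighted planted matching model, see \cite{DWXY}. Let $X$ be uniform on $n^3$ symbols. Let $Y$ be a set that contains $X$, and contains each other symbol independently with probability $\lambda/n$, where $\lambda<1$.

The rows compatible with $Y_1$ are equally likely to be its partner, so $\Aloc\to(1-e^{-\lambda})/\lambda$. With high probability the $X_i$ are distinct. In that case the expected number of true pairs on alternating cycles of compatible pairs is at most $\sum_{k\ge2}\lambda^k$, so $\Aglob\to1$. Now let $\lambda\uparrow1$.
\end{remark}

\section{Comparison with Previous Work}

The converses in \cite{CMK,DCK19,WWXY} concern recovery of all, or of a positive fraction, of the alignment. Theorem \ref{T2} gives the order of the optimum at every scale from $1$ to $n$, for every law. Theorem \ref{T3} extends the Fellegi--Sunter optimality of thresholding from pairwise competitors to all procedures, up to the stated error.

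The simulations in \cite{Tamir} suggest that Maximum-Path is considerably more reliable than Threshold-and-Clean. This is consistent with our results, which count correct pairs. There is no analogous comparison for the number of errors: in Remark \ref{Rsparse}, the global error probability vanishes and the local one does not.

Theorem \ref{T4} bounds the gap exhibited in \cite{Carey} when the subjects are IID. That work also allows a fixed list of user distributions, a case we do not treat.

\section*{Appendix A -- Proof of Theorem \ref{T1}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\subsection*{Reduction to Finite Alphabets}

Quantize $\cX$ and $\cY$ by increasing finite partitions that generate their $\sigma$-fields. By martingale convergence, the quantized likelihood ratios converge to $L$ in $[0,\infty]$, $(P+Q)$-almost everywhere. The quantized posteriors converge to $\pi_{ij}$ almost surely. Both sides of \eqref{main} then converge by bounded convergence. Hence, in Appendixes A--C, we take the alphabets finite and the marginals positive.

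\subsection*{The Odds Against a True Pair}

Fix $(x,y)\in\cX\times\cY$. Let $D_k$ consist of the two lists obtained from $k$ IID pairs with law $P$, each list being shuffled. The weight of a perfect matching is the product of $L$ over its pairs. Let $\per(D_k)$ be the total weight of all perfect matchings; it is positive almost surely.

Append the rows $x$ and $y$ to the lists. Let $\per^\circ(D_k)$ be the total weight of those perfect matchings of the enlarged lists that do not join the two appended rows. Define
\[
O_k=\frac{\per^\circ(D_k)}{\per(D_k)},\qquad U_k=\frac{O_k}k,\qquad \Delta_k(x,y)=\E(1-U_k)_+,
\]
with $O_0=U_0=0$. A true pair of type $(x,y)$ among $n$ subjects has posterior probability
\begin{equation}\label{post}
\frac{L(x,y)}{L(x,y)+O_{n-1}},
\end{equation}
where $O_{n-1}$ is computed from the other subjects.

\begin{lemma}\label{Lsub}
We have $\E U_k\le1$. If $1\le k\le m$ and $D_k$ is formed from a fixed set of $k$ of the $m$ subjects of $D_m$, then
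\[
U_m\ge\E[U_k\mid D_m].
\]
Consequently, $\Delta_k(x,y)$ is nonincreasing in $k$.
\end{lemma}

\begin{proof}
The density of $D_k$ with respect to independent lists is $\per(D_k)/k!$. For independent lists, each of the $k\cdot k!$ terms of $\per^\circ$ has mean one. Thus $\E O_k\le k$.

Given $D_m$, the $k$ subjects occupy a particular pair of sublists $D'$ with probability
\[
\frac{\per(D')\per(D_m\setminus D')}{\binom mk\per(D_m)}.
\]
Therefore
\[
\E[O_k\mid D_m]\le\frac{\sum_{D'}\per^\circ(D')\per(D_m\setminus D')}{\binom mk\per(D_m)}.
\]
A matching counted by $\per^\circ(D_m)$ has $m+1$ pairs, two of which contain an appended row. It appears in the numerator once for each choice of $k-1$ of its other pairs. The right side thus equals $\binom{m-1}{k-1}\binom mk^{-1}O_m=kU_m$. The last assertion follows from Jensen's inequality.
\end{proof}

The next lemma says that few pairs are exposed with constant probability. It is proved in Appendix B.

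\begin{lemma}\label{Lweak}
For all $k\ge1$ and $\eta\in(0,1)$,
\[
k\,P\{\Delta_k(X,Y)>\eta\}\le C\eta^{-10}\Omega_k .
\]
\end{lemma}

\subsection*{Summation over Scales}

The left side of \eqref{main} is at most $n$, so we may assume $n\ge4/\eps$. Put $\eta=\eps/6$. Then $(1+\eps)(n-1)/n\ge1+\eps/2\ge(1-2\eta)^{-1}$. By the definition of $\pi_{ij}$ and by \eqref{post}, the left side of \eqref{main} equals
\begin{equation}\label{palm}
\E\sum_{i}\Big(1-\frac{(1+\eps)L_{i\sigma_i}}{n\pi_{i\sigma_i}}\Big)_+\le\frac32\,n\sum_{x,y}P(x,y)\,\E(1-2\eta-U_{n-1})_+ .
\end{equation}

Let $J=\lfloor\log_2(n-1)\rfloor$, and put $k_j=\lfloor(n-1)2^{-j}\rfloor\ge n2^{-j-2}$ for $0\le j\le J$. Suppose that $\Delta_{k_j}(x,y)\le\eta$. Form $r=2^j$ disjoint groups of $k_j$ subjects, and let $U^{(1)},\ldots,U^{(r)}$ be the resulting independent copies of $U_{k_j}$. Lemma \ref{Lsub}, Jensen's inequality and Chernoff's bound for $[0,1]$-valued variables give
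\begin{equation}\label{amp}
\E(1-2\eta-U_{n-1})_+\le\E\Big(\frac1r\sum_{s=1}^r(1-U^{(s)})_+-2\eta\Big)_+\le e^{-\eta r/3}.
\end{equation}

Let $j(x,y)$ be the smallest $j$ with $\Delta_{k_j}(x,y)>\eta$, or $J+1$ if there is none. Apply \eqref{amp} at $j(x,y)-1$, or use the trivial bound if $j(x,y)=0$. In both cases the expectation in \eqref{amp} is at most $2\exp(-\eta2^{j(x,y)}/6)$. By Lemma \ref{Lweak},
\[
nP\{j(X,Y)=j\}\le C2^j\eta^{-10}\Omega_n\qquad(0\le j\le J).
\]
The same bound holds for $j=J+1$, because $n\le2^{J+1}$ and $\Omega_n\ge1/2$. So \eqref{palm} is at most
\[
C\eta^{-10}\Omega_n\sum_{j\ge0}2^je^{-\eta2^j/6}\le C\eta^{-11}\Omega_n,
\]
which proves Theorem \ref{T1}.

\section*{Appendix B -- Proof of Lemma \ref{Lweak}}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

\subsection*{Poisson Databases}

Fix positive measures $\alpha$ on $\cX$ and $\beta$ on $\cY$, both of total mass $\lambda$. A \emph{system} is a triple $\Theta=(w,a,b)$ of nonnegative functions on $\cX\times\cY$, $\cX$ and $\cY$. Write
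\[
|w|=\sum_{x,y}w(x,y)\alpha(x)\beta(y),\qquad|a|=\sum_xa(x)\alpha(x),\qquad|b|=\sum_yb(y)\beta(y),
\]
and $|\Theta|=|w|+|a|+|b|$. We abbreviate $(w,0,0)$ to $w$.

The system generates three kinds of items $z$: pairs $(x,y)$, single rows $x$, and single rows $y$. Their numbers are independent Poisson variables, whose means $\Theta[z]$ are $w(x,y)\alpha(x)\beta(y)$, $a(x)\alpha(x)$ and $b(y)\beta(y)$, respectively. The observation $D$ consists of the shuffled list of all $X$-rows and the shuffled list of all $Y$-rows.

For a partial matching $m$ of $D$, let $W(m)$ be the product of $w$ over its pairs and of $a$ and $b$ over the rows it leaves single. Put $Z_\Theta(D)=\sum_mW(m)$. If the lists have lengths $N_1$ and $N_2$, the joint probability of $D$ and of the true matching $m$ is
\[
e^{-|\Theta|}\nu(D)W(m),\qquad\nu(D)=\frac{\prod_i\alpha(x_i)\prod_j\beta(y_j)}{N_1!\,N_2!}.
\]
Here $\bar\nu=e^{-2\lambda}\nu$ is the law of two independent Poisson lists. Define
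\begin{equation}\label{Phi}
\Phi(\Theta)=\E\log Z_\Theta(D)-|\Theta|=\mathrm{KL}(\text{law of }D\,\|\,\bar\nu)-2\lambda .
\end{equation}
Define also the random variable $R_\Theta(z)=Z_\Theta(D+z)/Z_\Theta(D)$, where $D$ is generated by $\Theta$ and $D+z$ has the row or rows of $z$ appended.

\begin{lemma}\label{Ltools}
Let $\Theta=(w,a,b)$ and $\Theta'$ be systems.
\begin{enumerate}
\item[(a)] $\E\log R_{\Theta+\Theta'}(z)\ge\E\log R_\Theta(z)$ for every item $z$.
\item[(b)] $\E R_\Theta(x)\le a(x)+\sum_yw(x,y)\beta(y)$.
\item[(c)] $\displaystyle\Phi(\Theta+\Theta')-\Phi(\Theta)=\int_0^1\sum_z\Theta'[z]\,\E\log R_{\Theta+t\Theta'}(z)\,dt$, where terms with $\Theta'[z]=0$ are omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Generate $D$ by superposing the two systems, and let $D_0$ be the part that comes from $\Theta$. Expanding the weights gives
\[
Z_{\Theta+\Theta'}(D)=\sum_{D'\subseteq D}Z_\Theta(D')Z_{\Theta'}(D\setminus D'),
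\]
and the terms are proportional to $\pr\{D_0=D'\mid D\}$. In the same expansion for $D+z$, keep only the terms in which $z$ belongs to the first factor. This yields
\[
R_{\Theta+\Theta'}(z)\ge\E[Z_\Theta(D_0+z)/Z_\Theta(D_0)\mid D],
\]
and Jensen's inequality gives (a).

(b) We have $Z_\Theta(D+x)=a(x)Z_\Theta(D)+\sum_{y\in D}w(x,y)Z_\Theta(D-y)$. Multiply by $e^{-|\Theta|}\nu(D)$ and sum over all $D$.

(c) Put $\Theta_t=\Theta+t\Theta'$. For $t>0$, differentiate $\E\log Z_{\Theta_t}(D)$. The dependence of the Poisson means on $t$ contributes the integrand in (c). The dependence of $Z_{\Theta_t}$ on $t$ contributes
\[
e^{-|\Theta_t|}\frac{d}{dt}\sum_D\nu(D)Z_{\Theta_t}(D)=|\Theta'|,
\]
which cancels the derivative of $-|\Theta_t|$.

Termwise differentiation is justified by Poisson tails. Indeed, on compact subsets of $(0,1]$ we have $|\log Z_{\Theta_t}(D)|=O(N\log(N+2))$ on the common support, where $N=N_1+N_2$. Continuity at $t=0$ follows by dominated convergence in $\sum_D\nu(D)Z_{\Theta_t}\log Z_{\Theta_t}$, using $Z_{\Theta_t}\le Z_{\Theta_1}$.
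\end{proof}

The key estimate bounds the information destroyed by single rows. It is proved in Appendix C.

\begin{lemma}\label{Lsingle}
Suppose that
\begin{equation}\label{substoch}
w\le1,\qquad\sum_yw(x,y)\beta(y)\le1\ \ \forall x,\qquad\sum_xw(x,y)\alpha(x)\le1\ \ \forall y,
\end{equation}
and put $\omega=|w^2|+\lambda-|w|$. If $0\le a\le\delta\le1$, then for every $b$,
\[
\Phi(w,a,b)-\Phi(w,0,b)\ge-C\big[\delta|a|+(|a|+\omega)^{2/3}\omega^{1/3}\big].
\]
The same holds with the roles of the two databases exchanged.
\end{lemma}

\subsection*{From Single Rows to Pairs}

Let $c$ be an integer with $2\le c\le k$. Set
\[
\lambda=\frac k{2(1+1/c)},\quad\alpha=\lambda P_X,\quad\beta=\lambda P_Y,\quad\ell=\frac L\lambda,\quad w=\ell\,\IND\{\ell\le1/c\}.
\]
Let $\cE\subseteq\{0<\ell\le1/c\}$ satisfy $\lambda P(\cE)\ge c^5\Omega_k$. Put $\mu=\ell\,\IND_\cE/c$ and $g=|\mu|\ge c^4\Omega_k$. We claim that
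\begin{equation}\label{claim}
\Phi(w+\mu)-\Phi(w)\ge-Cg/c .
\end{equation}

In the system $w+\mu$, let $M$ be the set of index pairs generated by $\mu$. Its posterior probability is $Z_w(D\setminus M)\prod_{e\in M}\mu(e)/Z_{w+\mu}(D)$. Taking expected logarithms gives
\begin{equation}\label{ent}
\Phi(w+\mu)-\Phi(w)=H(M\mid D)+\E\sum_{e\in M}\log\mu(e)-g,
\end{equation}
where $H$ denotes Shannon entropy.

Now color the rows with $c$ colors. The two rows of a $w$-pair receive one uniform color. The two rows of a $\mu$-pair receive a uniform ordered pair of \emph{distinct} colors. This is a system on the colored alphabets, with base measures $\alpha/c$ and $\beta/c$ in each color, and with weights
\[
\hat w=cw\,\IND\{\text{equal colors}\},\qquad\hat\mu=\tfrac c{c-1}\mu\,\IND\{\text{distinct colors}\}.
\]
Revealing the colors cannot increase the conditional entropy of $M$. Applying \eqref{ent} to both systems, we get
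\begin{equation}\label{color}
\Phi(w+\mu)-\Phi(w)\ge\Phi(\hat w+\hat\mu)-\Phi(\hat w)-g\log\tfrac c{c-1}.
\end{equation}

No $\mu$-pair has both rows in one color. Hence the rows of one color form the system $(cw,a,b)$ over $(\alpha/c,\beta/c)$, where
\[
a(x)=\sum_y\mu(x,y)\beta(y)\le\frac1c,\qquad b(y)=\sum_x\mu(x,y)\alpha(x)\le\frac1c .
\]
Let $\Phi_1$ denote \eqref{Phi} over these base measures. The color classes are independent under the reference law, and also under $\hat w$. Relative entropy with respect to a product law is superadditive, so
\begin{equation}\label{super}
\Phi(\hat w+\hat\mu)-\Phi(\hat w)\ge c\,[\Phi_1(cw,a,b)-\Phi_1(cw,0,0)].
\end{equation}

Over $(\alpha/c,\beta/c)$, the kernel $cw$ satisfies \eqref{substoch}, both $a$ and $b$ have mass $g/c$, and
\[
\omega=\lambda\E_P\min\{\ell,1/c\}\le\Omega_k\le g/c^4 .
\]
Apply Lemma \ref{Lsingle} once to each database. The bracket in \eqref{super} is at least $-Cg/c^2$. Together with \eqref{color}, this proves \eqref{claim}.

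\subsection*{Completion of the Proof}

For $t\in[0,1]$ we have $w+t\mu\le(1+1/c)\ell$. By \eqref{claim} and Lemma \ref{Ltools}(a),(c), some $(x,y)\in\cE$ satisfies
\[
\E\log R_{(1+1/c)\ell}(x,y)\ge-C/c .
\]
The system $(1+1/c)\ell$ consists of $K\sim\mathrm{Poisson}(k/2)$ IID pairs with law $P$. With $\Xi=2O_K/k$,
\[
R_{(1+1/c)\ell}(x,y)=\frac{1+1/c}\lambda\,(L(x,y)+O_K)\le(1+1/c)^2(\Xi+1/c).
\]
Thus $\E\log(\Xi+1/c)\ge-C/c$, while $\E\Xi\le1$ by Lemma \ref{Lsub}. Apply the inequality $u-1-\log u\ge\frac12(1-u)_+^2$ at $u=\Xi+1/c$. It gives $\E(1-\Xi)_+\le C/\sqrt c$.

Next, $(1-U_K)_+\le(1-\Xi)_++|2K/k-1|$ and $\pr\{K\le k\}\ge1/2$. By the monotonicity in Lemma \ref{Lsub} and since $k\ge c$,
\[
\Delta_k(x,y)\le2\E(1-U_K)_+\le\frac{2C}{\sqrt c}+2\sqrt{\frac2k}\le\frac{C_1}{\sqrt c}
\]
for a universal $C_1\ge2$.

Given $\eta$, choose $c=\lceil(C_1/\eta)^2\rceil$. If $k<c$, Lemma \ref{Lweak} is trivial because $\Omega_k\ge1/2$. Otherwise, take $\cE=\{\Delta_k>\eta,\ 0<\ell\le1/c\}$. This set contains no pair of the kind just found, so $\lambda P(\cE)<c^5\Omega_k$. Also, $\lambda P\{\ell>1/c\}\le c\,\Omega_k$ and $\lambda\ge k/3$. Hence $kP\{\Delta_k>\eta\}\le6c^5\Omega_k$, which proves Lemma \ref{Lweak}.

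\section*{Appendix C -- Proof of Lemma \ref{Lsingle}}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

Let $\chi(y)=\sum_xw(x,y)\alpha(x)\le1$, and define
\[
v(x)=1-\sum_yw(x,y)\big(1-w(x,y)\big)\chi(y)\beta(y)\in(0,1].
\]
Since $1-\chi^2\le2(1-\chi)$, we have $|v|\le2(\lambda-|w|)+|w^2|\le2\omega$.

We use the Mecke formula \cite{LP}. It states that, for a Poisson process $\mathcal N$ with mean measure $\zeta$ and any $G\ge0$,
\[
\E\sum_{z\in\mathcal N}G(z,\mathcal N-z)=\int\E G(z,\mathcal N)\,\zeta(dz).
\]

\begin{lemma}\label{Lroute}
Assume \eqref{substoch}. For every $f:\cX\to[0,1]$ there is a function $h=h_f\ge0$, with $|h|\le|f|$ and $\max h\le\max f$, that has the following property. For all $\tau\in(0,1]$, all $a\ge\tau(h+v)$ and all $b$,
\[
\sum_xf(x)\alpha(x)\,\E\log R_{(w,a,b)}(x)\ge-C\tau^{-1/2}\big(|f|^{1/2}\omega^{1/2}+|f|^{2/3}\omega^{1/3}\big).
\]
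\end{lemma}

\begin{proof}
\emph{Step 1: a walk along true pairs.}
Give each true pair, independently, the level $i\ge1$ with probability $2^{-i}$. Different levels form independent Poisson processes. The walk starts at an appended row $x_0$. Its stage $i$ begins at an $X$-row $x_{i-1}$. Let
\[
A_i=2^i\sum_{(x',y)\text{ of level }i}w(x_{i-1},y).
\]
The walk selects a level-$i$ pair $(x',y)$ with probability $2^iw(x_{i-1},y)/\max\{A_i,1\}$. With the remaining probability $(1-A_i)_+$, it \emph{fails} and ends.

A selected pair is called $(x_i,y_i)$. The walk \emph{stops} if the type of $x_i$ lies in a deterministic set $S_i\subseteq\cX$, and otherwise begins stage $i+1$. It ends almost surely, since there are finitely many pairs.

Weight the starting type $x_0$ by $f(x_0)\alpha(x_0)$. This gives a measure of total mass $|f|$, whose integral we denote by $\E_f$. Let $f_i(x)\alpha(x)$ be the mass of the event that stage $i$ begins at a row of type $x$, so $f_1=f$. Let $e_i(x)\alpha(x)$ be the mass of the event that stage $i$ selects a pair whose $X$-row has type $x$. Define inductively
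\[
S_i=\{x:e_i(x)>4^{-i}\},\qquad\text{so that}\qquad f_{i+1}=e_i\IND_{S_i^c}.
\]

Put $r_i(y)=\sum_xf_i(x)\alpha(x)w(x,y)$. The level-$i$ pairs are independent of the earlier stages. By the Mecke formula, the mass of selecting a pair of type $(x',y)$ at stage $i$ is at most
\begin{equation}\label{flux}
r_i(y)\,w(x',y)\alpha(x')\beta(y).
\end{equation}
By \eqref{substoch}, both $r_i$ and $e_i$ are at most $\max f_i$. Therefore
\begin{equation}\label{decay}
f_i,\ r_i,\ e_i\le\min\{\max f,\,4^{1-i}\},\qquad\sum_yr_i(y)\beta(y)\le|f_i|\le|f| .
\end{equation}

Let $i(x)$ be the first $i$ with $x\in S_i$. Put $h(x)=4^{-i(x)}$, and $h(x)=0$ if there is no such $i$. When $i(x)$ exists, $h(x)<e_{i(x)}(x)$. Hence $\max h\le\max f$, and $|h|$ is at most the mass of the walks that stop, which is at most $|f|$. The construction does not depend on $a$, $b$ or $\tau$.

\medskip
\emph{Step 2: switching.}
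Since $a\ge\tau(h+v)$, we can write $a=\sum_{i\ge1}a_i$ with
\begin{equation}\label{ai}
a_i(x)\ge\tau2^{-i}v(x)\ \text{ for all }i,\qquad a_i(x)\ge\tau2^{i(x)-i-1}4^{-i(x)}\ \text{ for }i\ge i(x).
\end{equation}
Give each single $X$-row of type $x$ the level $i$ with probability $a_i(x)/a(x)$. A matched $X$-row has the level of its pair.

A \emph{configuration} $m$ of $D$ is a partial matching together with a level for each $X$-row. In its weight $W(m)$, a level-$i$ row contributes $2^{-i}w$ if matched and $a_i$ if single. Single $Y$-rows contribute $b$ as before. These weights sum to $Z(D)$ and are proportional to the posterior of the true configuration. Configurations of $D+x_0$ are defined likewise, except that $x_0$ has no level and contributes $w$ or $a$.

A \emph{chain} $\gamma$ in $m$ is a sequence of $s\ge0$ pairs $(x_1,y_1),\ldots,(x_s,y_s)$ of $m$, such that $x_i$ has level $i$, and $x_i\notin S_i$ for $i<s$. Let $m^\gamma$ be the configuration of $D+x_0$ that instead matches $x_{i-1}$ with $y_i$ for $1\le i\le s$ and leaves $x_s$ single. All levels are kept.

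Let $\kappa_i=1$ on $S_i$ and $\kappa_i=v$ off $S_i$. Given a configuration $m'$ of $D+x_0$, consider the following random way of undoing a switch. If $x_0$ is single, return the empty chain. Otherwise, for $i=1,2,\ldots$, let $y_i$ be the partner of $x_{i-1}$ in $m'$. Choose $x_i$ among the level-$i$ rows $x$, with probability proportional to
\begin{equation}\label{rev}
\begin{cases}2^iw(x,y_i)\IND\{x\notin S_i\},&x\text{ matched in }m',\\ w(x,y_i)\kappa_i(x)/a_i(x),&x\text{ single in }m'.\end{cases}
\end{equation}
Let $B_i$ be the sum of these numbers, and abort if $B_i=0$. Finish when a single row is chosen.

This procedure assigns probabilities $u(m,\gamma)$, of total at most one, to the pairs $(m,\gamma)$ with $m^\gamma=m'$. Hence
\[
Z(D+x_0)\ge\sum_{m,\gamma}W(m^\gamma)\,u(m,\gamma).
\]
For $W(m)>0$ and $s\ge1$,
\[
\frac{W(m^\gamma)}{W(m)}=2^sa_s(x_s)\prod_{i=1}^s\frac{w(x_{i-1},y_i)}{w(x_i,y_i)},\qquad
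u(m,\gamma)=\frac{\kappa_s(x_s)}{2^sa_s(x_s)}\prod_{i=1}^s\frac{2^iw(x_i,y_i)}{B_i}.
\]
It follows that $R(x_0)\ge\E[\sum_\gamma\Lambda(\gamma)\mid D]$, where $\gamma$ runs over the chains of the true configuration and
\[
\Lambda(\emptyset)=a(x_0),\qquad\Lambda(\gamma)=\kappa_s(x_s)\prod_{i=1}^s\frac{2^iw(x_{i-1},y_i)}{B_i}.
\]

The walk of Step 1 produces a chain $\gamma$ with conditional probability $\mathsf p(\gamma)\le\prod_{i\le s}2^iw(x_{i-1},y_i)$. By Jensen's inequality,
\[
\log\sum_\gamma\Lambda(\gamma)\ge\sum_\gamma\mathsf p(\gamma)\log\frac{\Lambda(\gamma)}{\mathsf p(\gamma)}.
\]
If the walk stops, then $\kappa_s(x_s)=1$. If it fails, the factor $\kappa_s(x_s)$, or $a(x_0)$ when $s=0$, is at least $\tau v(x_s)$.

The single rows are independent of the pairs and of the walk. Let $\bar B_i$ be the expectation of $B_i$ over the single rows. Applying Jensen's inequality to the conditional expectation given $D$, and then to the single rows, we obtain
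\begin{equation}\label{cost}
-\E_f\log R(x_0)\le\E_f\Big[\IND\{\text{failure}\}\log\frac1{\tau v(x_s)}\Big]+\E_f\sum_{i=1}^s(\log\bar B_i)_+ .
\end{equation}

\medskip
\emph{Step 3: the cost of failures.}
Given that stage $i$ begins at type $x$,
\[
\E A_i=\sum_yw(x,y)\chi(y)\beta(y)\ge1-v(x),\qquad\operatorname{Var}A_i=2^i\sum_yw(x,y)^2\chi(y)\beta(y)\le2^iv(x).
\]
So this stage fails with probability at most $2\sqrt{2^iv(x)}$. We now use $\log(1/u)\le6u^{-1/6}$, H\"older's inequality and \eqref{decay}. The first term in \eqref{cost} is at most
\[
12\tau^{-1/6}\sum_i2^{i/2}\,|f_iv^{1/3}|\le12\tau^{-1/6}\sum_i2^{i/2}|f|^{2/3}\big(4^{1-i}|v|\big)^{1/3}\le C\tau^{-1/2}|f|^{2/3}\omega^{1/3}.
\]

\medskip
\emph{Step 4: the cost of the normalizers.}
The only level-$i$ row whose status may change in a switch is $x_i$. Thus $B_i$ has three parts:
\begin{itemize}
\item the term $\xi_i$ of $x_i$ itself in \eqref{rev};
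\item the sum $B_i'$ over the $X$-rows of the other true level-$i$ pairs;
\item the sum over the true single rows of level $i$.
\end{itemize}
For fixed $y$, let $b_i(y)$ be the mean of the second part under an unconditioned Poisson process of level-$i$ pairs. Then $b_i(y)\le\sum_{x\notin S_i}w(x,y)\alpha(x)$, and the corresponding variance is at most $2^i\sum_xw(x,y)^2\alpha(x)$.

The third part has mean $\sum_xw(x,y)\kappa_i(x)\alpha(x)$. These two means add up to at most $1+\bar v(y)$, where $\bar v(y)=\sum_xw(x,y)v(x)\alpha(x)\le1$. Since $\log(1+u+u')\le u+\sqrt{u'}$ for $u,u'\ge0$,
\begin{equation}\label{three}
(\log\bar B_i)_+\le\sqrt{\bar v(y_i)}+|B_i'-b_i(y_i)|+\sqrt{\xi_i}.
\end{equation}

By the Mecke formula, the selection bound \eqref{flux} can be integrated against nonnegative functions of the other level-$i$ pairs, with these pairs again Poisson. By the Cauchy--Schwarz inequality and \eqref{decay}, the first two terms of \eqref{three} contribute at stage $i$ at most
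\[
\sum_yr_i(y)\beta(y)\Big[\sqrt{\bar v(y)}+\Big(2^i\sum_xw(x,y)^2\alpha(x)\Big)^{1/2}\Big]\le C\big(2^{-i}|f|\omega\big)^{1/2}.
\]

If $x_i\notin S_i$, then $\xi_i\le2^iw(x_i,y_i)/\tau$ by \eqref{rev} and \eqref{ai}, whether or not $i=s$. In the same way, this case contributes at most $C(2^{-i}|f|\omega/\tau)^{1/2}$. Both bounds are summable in $i$.

If $x_i\in S_i$, then $i=s$ and $\xi_i=w(x_i,y_i)/a_i(x_i)$. By \eqref{flux}--\eqref{ai},
\[
\E_f[\xi_s\IND\{\text{stop}\}]\le\frac1\tau\sum_{x,y}w(x,y)^2\alpha(x)\beta(y)\sum_{i\ge i(x)}4^{1-i}\,2^{i-i(x)+1}\,4^{i(x)}\le\frac{16\omega}\tau .
\]
The walks that stop have mass at most $|f|$, so this case contributes at most $4(|f|\omega/\tau)^{1/2}$ in total. Substituting Steps 3 and 4 into \eqref{cost} proves Lemma \ref{Lroute}.
\end{proof}

We can now prove Lemma \ref{Lsingle}. Lemma \ref{Lroute} requires auxiliary single rows, so we first enlarge $a$. Form two sequences by iterating the map $f\mapsto h_f/2$, one starting at $a$ and the other at $v$. Along each sequence, masses and maxima decrease by a factor of at least two at every step. Let $\bar a$ be the sum of all terms of both sequences.

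Then $\bar a\ge a$, and $t\bar a\ge(t/2)(h_f+v)$ for every term $f$ and every $t\in(0,1]$. Use Lemma \ref{Ltools}(c), and apply Lemma \ref{Lroute} to each term with $\tau=t/2$. Summing the geometric series and integrating $t^{-1/2}$, we get
\begin{equation}\label{up}
\Phi(w,\bar a,b)-\Phi(w,0,b)\ge-C(|a|+\omega)^{2/3}\omega^{1/3}.
\end{equation}

The sums of the two sequences have maxima at most $2\delta$ and $2$, and masses at most $2|a|$ and $4\omega$. By Lemma \ref{Ltools}(b),(c) and Jensen's inequality,
\[
\Phi(w,\bar a,b)-\Phi(w,a,b)\le|\bar a\log(1+\bar a)|\le|\bar a^2|\le8\delta|a|+16\omega .
\]
Subtracting this from \eqref{up} proves Lemma \ref{Lsingle}. Its assumptions and $\omega$ are symmetric in the two databases.

\section*{Appendix D -- Proofs of Theorems \ref{T2}--\ref{T4} and Corollary \ref{C1}}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}

Let $\varphi_0=\min\{1,L/n\}$, so that $n\E_P\varphi_0=\Omega_n$. We have $\E L(x,Y)\le1$ and $\E L(X,y)\le1$ for almost all $x$ and $y$. So $\varphi_0$ is sparse once it is set to zero for the exceptional $x$ and $y$. Since $\pi_{ij}\le1$, inequality \eqref{main} remains true with $\varphi_0(X_i,Y_j)$ in place of $L_{ij}/n$.

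Given a procedure $\psi$, choose $(I,J)$ uniformly among the $n(n-1)$ false pairs. Then $(X_I,Y_J)\sim Q$. Define the local rule
\[
\varphi_\psi(x,y)=\pr\{(I,J)\in\psi\mid X_I=x,\ Y_J=y\}.
\]
It marks $F(\psi)$ false pairs on average. By Theorem \ref{T1},
\[
T(\psi)=\E\sum_{(i,j)\in\psi}\pi_{ij}\le(1+\eps)\,\E\sum_{(i,j)\in\psi}\varphi_0(X_i,Y_j)+C\eps^{-11}\Omega_n .
\]
In the last sum, the true pairs contribute at most $\Omega_n$. The false pairs contribute $n(n-1)\E_Q[\varphi_0\varphi_\psi]\le(n-1)\E_P\varphi_\psi$. Therefore
\begin{equation}\label{shadow}
T(\psi)\le(1+\eps)(n-1)\E_P\varphi_\psi+C\eps^{-11}\Omega_n .
\end{equation}

\subsection*{Proof of Theorem \ref{T2}}

Since $\varphi_0$ is sparse, $\Omega_n\le V_n$. If $\psi$ is one-to-one, each row lies in at most one output pair. Hence $\frac{n-1}n\varphi_\psi$ is sparse, again after a change on null sets. Taking $\eps=1$ in \eqref{shadow} gives $T_n^*\le CV_n$.

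For the lower bound, fix a sparse rule and condition on the two rows of one subject. Each other subject creates a conflicting mark with probability at most $2/n$, independently of the rest. A marked true pair therefore survives with probability at least $(1-2/n)^{n-1}\ge1/9$.

Finally, for sparse $\varphi$ and $s=\sqrt{\Omega_n/n}\le1$,
\[
n\E_P\varphi\le nP\{L>sn\}+sn^2\E_Q\varphi\le\Omega_n/s+sn=2\sqrt{n\Omega_n}.
\]

\subsection*{Proof of Corollary \ref{C1}}

The density of $(\tilde X,\tilde Y)$ with respect to independent uniform directions is proportional to
\[
\int_0^\infty\!\!\int_0^\infty(rs)^{d-1}\exp\Big\{-\frac{r^2+s^2-2\rho rs\,\tilde x^{\mathsf T}\tilde y}{2(1-\rho^2)}\Big\}\,dr\,ds,
\]
which increases with $\tilde x^{\mathsf T}\tilde y$. A sparse rule has $\E_Q\varphi\le1/n$, so the Neyman--Pearson lemma gives $V_n\le np(\theta_n)$ for the normalized law. The rule $\IND\{\tilde x^{\mathsf T}\tilde y\ge\theta_n\}$ is sparse by rotation invariance. Part 1 follows from Theorem \ref{T2}.

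For part 2, take a sparse rule for the unnormalized law with value at least $V_n/2$. Given the two norms, replace it by the threshold rule in $\tilde x^{\mathsf T}\tilde y$ that has the same conditional mean under $Q$. The new rule is sparse, because its row and column means are spherical averages of the old ones. By the Neyman--Pearson lemma, applied given the norms, its value is no smaller. Now apply Theorem \ref{T2}.

\subsection*{Proof of Theorem \ref{T3}}

The first assertion follows from \eqref{shadow} and $n\E_P\varphi_\psi\le T_{\mathrm{thr}}(F)$. The rule $\varphi_0$ marks at most $n-1$ false pairs on average. So $T_{\mathrm{thr}}(F)\ge\Omega_n$ for $F\ge n$, which gives the second assertion.

\subsection*{Proof of Theorem \ref{T4}}

Let $Y\sim P_Y$ be independent of $X^n$. The maximum-likelihood guess shows that $n\Aloc\ge\E\max_{i\le n}L(X_i,Y)$. Apply Theorem \ref{T1}, and separate the true pair of each $Y_j$ from its false pairs:
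\begin{align*}
n\Aglob=\E\sum_j\max_i\pi_{ij}&\le(1+\eps)\,\E\sum_j\max_i\varphi_0(X_i,Y_j)+C\eps^{-11}\Omega_n\\
&\le(1+\eps)\big(n\Aloc+\Omega_n\big)+C\eps^{-11}\Omega_n .
\end{align*}
Next, guess row $i$ with probability proportional to $L_{i1}$, giving an infinite value priority. By Jensen's inequality, this guess succeeds with probability at least $\E_P[L/(L+n-1)]\ge\Omega_n/(2n)$. Hence $\Omega_n\le2n\Aloc$. The choice $\eps=(\Omega_n/(2n\Aloc))^{1/12}$ completes the proof.

\end{document}
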